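# Truthful Division by Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The best constant rebalanced portfolio has a second meaning. If stocks are read as goods and days as buyers, it is the vector of market-clearing prices, and its wealth determines the optimal Nash welfare. We ask what Cover's Universal algorithm means under the same reading, and find that its wealth gives a way to divide goods truthfully and without money. For $T$ agents with arbitrary homogeneous valuations over $n$ goods, the resulting randomized mechanism achieves a $1-4(n-1)/T$ fraction of the optimal Nash welfare. The best previous guarantee for this class was $1/e$, and we show that a loss of order $n/T$ is unavoidable. For concave valuations, a second mechanism comes within a logarithmic factor of this loss by solving only $2T$ convex programs.

## 1. Introduction

A constant rebalanced portfolio (CRP) restores the same proportions $b$ among $n$ stocks every morning. On a day with price relatives $x$, its wealth is multiplied by $b\cdot x$. Now read $b$ as a list of prices for $n$ goods, each in unit supply, and read each day $x_i$ as an agent who needs goods in the proportions $x_i$. Give each of the $T$ agents $1/T$ dollars. The optimality conditions for the best CRP then say that no good is oversold. So the best CRP is a competitive equilibrium, and its allocation maximizes the *Nash welfare*, the geometric mean of the agents' values [7].

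For example, take two agents who need $(1,0)$ and $(\frac12,1)$ per unit of value. The best CRP is $(1,0)$, and at these prices the first agent buys half a unit. Suppose she claims to need $(1,\frac12)$ instead. Up to scaling, this is the familiar market in which one stock is constant while the other halves and doubles. The best CRP becomes $(\frac12,\frac12)$, and she buys $\frac23$ of a unit. Lying has paid.

Cover's UNIVERSAL algorithm [6] replaces the maximum over CRPs by an average, which Kalai and Vempala [15] showed how to approximate efficiently. What happens if goods are divided according to this average?

Our main result is that it leads to a truthful mechanism with the best possible rate of convergence to the optimum. The agents need not want fixed proportions. They may have any monotone valuations that are homogeneous of degree one, including substitutes, complements and nonconcave valuations. For every profile of such valuations,

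$$\frac{\text{expected Nash welfare of the mechanism}}{\text{optimal Nash welfare}}\;\ge\; e^{-4(n-1)/T}.$$

The mechanism is truthful and feasible for every outcome of its coin flips. No truthful mechanism can guarantee more than $1-n/(200T)$ when $3\le n\le T$.

The closest earlier work is the Partial Allocation mechanism of Cole, Gkatzelis and Goel [3]. It gives every agent at least $1/e$ of her equilibrium value. To our knowledge this was also the best worst-case guarantee on Nash welfare for homogeneous valuations, however large $T$ is. Partial Allocation does not improve in large markets: with one good and many agents it discards about $63\%$ of the good. For linear valuations, the same paper gives a mechanism whose ratio approaches $1$ when every good has a high price. Fixed proportions are also studied in cloud computing, with other objectives [8, 18]. Finally, there are truthful mechanisms that approach competitive equilibrium in large economies [5, 17, 13], but their guarantees are asymptotic, need regularity assumptions, or allow approximate feasibility.

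## 2. Notation and Definitions

There are $n\ge2$ goods and a set $N$ of $T$ agents. Superscripts denote coordinates, vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $e_j$ is the $j$th unit vector. Logarithms are natural unless marked, and $\log 0=-\infty$. We write $S-i$ for $S\setminus\{i\}$.

A *valuation* is a continuous nondecreasing function $v:\Re^n_+\to\Re_+$ with $v(\mathbf 1)>0$ and $v(\lambda z)=\lambda v(z)$ for all $\lambda\ge0$. A *mechanism* maps reported valuations to bundles $z_i\in\Re_+^n$. It is *feasible* if always $\sum_i z_i\le\mathbf 1$. It is *truthful* if no agent can increase her true value by misreporting, whatever the others report and however the coins fall. We let

$$\mathrm{NW}=\Big(\prod_{i\in N}v_i(z_i)\Big)^{1/T},$$

and OPT is the largest value of NW over feasible allocations.

For a nonempty set $S$ of agents and a supply $c$ *per agent*, let

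$$f_S(c)=\max\Big\{\sum_{i\in S}\log v_i(y_i)\;:\;y_i\ge0,\ \sum_{i\in S}y_i\le |S|\,c\Big\}.$$

The valuations of $S$ are *normalized* if some maximizer for $f_S(\mathbf 1)$ has $v_i(y_i)=1$ for all $i\in S$. This can always be arranged by multiplying each $v_i$ by a constant.

Let $\Delta$ be the simplex of portfolios and $\mu$ the uniform distribution on it. A *market* $x_S=(x_i)_{i\in S}$ is a family of nonzero vectors in $\Re^n_+$. The wealths of a CRP, of the best CRP, and of UNIVERSAL are

$$P_S(b)=\prod_{i\in S}b\cdot x_i,\qquad M(x_S)=\max_{b\in\Delta}P_S(b),\qquad W(x_S)=\int_\Delta P_S(b)\,d\mu(b).$$

Both $M$ and $W$ are positive, and they equal $1$ on the empty market. After seeing the days in $S$, UNIVERSAL holds the portfolio $u_S=\int bP_S(b)\,d\mu(b)/W(x_S)$. Thus

$$W(x_S)=(u_{S-i}\cdot x_i)\,W(x_{S-i}).\tag{1}$$

## 3. Portfolios as prices

We begin with the standard duality between the best CRP and Nash welfare.

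**Lemma 1** *For every nonempty $S$,*

$$e^{f_S(\mathbf 1)}=\max_{x_S}\frac{\prod_{i\in S}v_i(x_i)}{M(x_S)}.$$

**Proof.** Take any market $x_S$, with best CRP $b$. The derivative of $\log P_S$ at $b$ in the direction $e_j-b$ is $\sum_i x_i^j/(b\cdot x_i)-|S|$, and it cannot be positive. So the bundles $y_i=x_i/(b\cdot x_i)$ sum to at most $|S|\mathbf 1$. Their values have product $\prod_i v_i(x_i)/M(x_S)$.

Conversely, let $y$ attain $f_S(\mathbf 1)$. Then $M(y_S)\le1$ by the AM–GM inequality, so the ratio at $x=y$ is at least $e^{f_S(\mathbf 1)}$. □

UNIVERSAL also gives prices at which nothing is oversold, if each agent pays the prices computed from the *other* agents and has a slightly smaller budget. This fact is known in queueing theory. Up to a factorial, $W$ is the normalizing constant of a closed product-form network [2], and the next lemma is the feasibility of the store-and-forward allocation (see [16]). We include a proof.

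**Lemma 2** *For every market $x_S$ with $|S|=s\ge1$,*

$$\sum_{i\in S}\frac{x_i}{u_{S-i}\cdot x_i}\le(s+n-1)\,\mathbf 1.$$

**Proof.** If $Q$ is a homogeneous polynomial of degree $d$, integrating along rays gives

$$\int_{\Re^n_+}Q(p)\,e^{-p\cdot\mathbf 1}dp=\frac{(d+n-1)!}{(n-1)!}\int_\Delta Q\,d\mu.$$

Since $P_S\ge0$ on the face $p^j=0$, integration by parts in $p^j$ gives

$$\int_{\Re^n_+}\partial_jP_S(p)\,e^{-p\cdot\mathbf 1}dp\le\int_{\Re^n_+}P_S(p)\,e^{-p\cdot\mathbf 1}dp.$$

Now $\partial_jP_S=\sum_ix_i^jP_{S-i}$ has degree $s-1$. Hence $\sum_ix_i^jW(x_{S-i})\le(s+n-1)W(x_S)$, and (1) finishes the proof. □

## 4. The mechanism

For general valuations, Lemma 2 is not yet a mechanism. The proportions $x_k$ that agent $k$ wants depend on her prices, which depend on agent $i$. So agent $i$ can influence her own prices through the others. We deal with this by choosing all the proportions in one optimization, namely that of Lemma 1 with UNIVERSAL in place of the best CRP.

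**Definition 3** *The universal welfare of a set $S$ of agents is*

$$F(S)=\max_{x_S}\frac{\prod_{i\in S}v_i(x_i)}{W(x_S)},\qquad F(\emptyset)=1.$$

The ratio is unchanged when any $x_i$ is rescaled. We may therefore take each $x_i\in\Delta$, and the maximum is attained and positive. Throughout the paper, ties are broken by a fixed rule.

**U-DIVIDE**

1. Choose $a\in\{0,1,\dots,T\}$ uniformly, and then a uniformly random set $A$ of $a$ agents.
2. For each nonempty group $S\in\{A,\,N\setminus A\}$, with $s=|S|$:
   - (a) Using the reported valuations, find a market $x_S$ that attains $F(S)$.
   - (b) Give each $i\in S$ the bundle

$$z_i=\frac{s}{T(s+n-1)}\cdot\frac{\prod_{k\in S-i}v_k(x_k)}{W(x_S)\,F(S-i)}\;x_i.$$

Step 2 is a Groves mechanism [10] for the logarithms of the values. As in [3], shrinking a bundle takes the place of a payment. Random splitting is familiar from auctions [9], where one group sets prices for the other. Here the groups do not interact, and the purpose of step 1 is to make their *sizes* random.

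## 5. Analysis

We will prove the following.

**Theorem 4** *U-DIVIDE is truthful and feasible. For every profile of valuations,*

$$\mathrm E\Big[\log\frac{\mathrm{NW}}{\mathrm{OPT}}\Big]\ge-\frac{4(n-1)}{T},$$

*and hence $\mathrm E[\mathrm{NW}]\ge e^{-4(n-1)/T}\,\mathrm{OPT}$. Moreover, each agent's expected value is at least $1-2(n-1)/T$ times her value for the equal share $\mathbf 1/T$.*

### 5.1 Analysis Overview

Up to a fixed factor, agent $i$ receives the value $F(S)/F(S-i)$. The log Nash welfare of a random group of size $s$ is therefore governed by the $s$th increment of the function $s\mapsto\mathrm E\log F(S)$. A single increment is hard to control, because $F$ is defined by a nonconvex problem whose maximizer may jump when one agent leaves. With $s$ random, however, the increments telescope, as marginal contributions do in the potential of Hart and Mas-Colell [12].

It then suffices to show that adding a random set of agents costs at most $n-1$ in $\log F$. This reduces to a question about portfolios: how much can the best CRP make in hindsight, in a random market where no stock gains on average?

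### 5.2 Summary of Eisenberg '61 [7]

For concave valuations we will use the existence of equilibrium prices. Theorem 4 does not depend on it.

**Theorem 5** ([7]) *Let the agents in $K$ have concave valuations, and let $(z_i)$ maximize $\sum_{i\in K}\log v_i(z_i)$ subject to $\sum_i z_i\le c$, where every $c^j>0$. Then there is a vector $p\ge0$ with $p\cdot c=|K|$ such that, for all $i\in K$ and $y\ge0$,*

$$p\cdot z_i=1\qquad\text{and}\qquad v_i(y)\le v_i(z_i)\,(p\cdot y).$$

Here $p$ is the vector of Lagrange multipliers. Since $\log r\le r-1$, every $J\subseteq K$ and all bundles $y_i$ satisfy

$$\sum_{i\in J}\log\frac{v_i(y_i)}{v_i(z_i)}\;\le\;\sum_{i\in J}\Big(\frac{v_i(y_i)}{v_i(z_i)}-1\Big)\;\le\; p\cdot\sum_{i\in J}y_i-|J|.\tag{2}$$

### 5.3 A random split suffices

The proof of Theorem 4 takes three lemmas. The first concerns a single group.

**Lemma 6** *Step 2 of U-DIVIDE is truthful and gives group $S$ at most $s/T$ of each good. Under truthful reports,*

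$$v_i(z_i)=\frac{s}{T(s+n-1)}\cdot\frac{F(S)}{F(S-i)}.\tag{3}$$

**Proof.** By Definition 3, $\prod_{k\in S-i}v_k(x_k)\le F(S-i)\,W(x_{S-i})$. Together with (1), this gives

$$z_i\le\frac{s}{T(s+n-1)}\cdot\frac{x_i}{u_{S-i}\cdot x_i}.$$

By Lemma 2 these bundles sum to at most $(s/T)\mathbf 1$.

Now fix the reports $v_k$ of the others, and let $v_i$ be the true valuation of agent $i$. If her report leads to the market $x'_S$, then by homogeneity her value is

$$\frac{s}{T(s+n-1)\,F(S-i)}\cdot\frac{v_i(x_i')\prod_{k\in S-i}v_k(x_k')}{W(x_S')}.$$

The first factor does not depend on her report. The second is at most $F(S)$, with equality if she reports $v_i$. □

**Lemma 7** *If $A$ and $B\neq\emptyset$ are disjoint, then $F(A\cup B)\ge F(A)\,e^{f_B(\mathbf 1)}$.*

**Proof.** Let $x_A$ attain $F(A)$, and let $x_B$ attain the maximum in Lemma 1. The claim follows from

$$W(x_{A\cup B})=\int_\Delta P_AP_B\,d\mu\le W(x_A)\,M(x_B).\qquad\square$$

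The main lemma of this section bounds the gain from hindsight independently of the number of days. For multinomial sampling, where each day is a multiple of a unit vector, a bound of this form is due to Agrawal [1].

**Lemma 8** *Let $y_1,\dots,y_t\in\Re^n_+$ be nonzero with $\sum_iy_i\le t\mathbf 1$. Let $B$ be a uniformly random subset of $\{1,\dots,t\}$ of size $s\ge1$. Then*

$$\mathrm E\log M(y_B)\le n-1\qquad\text{and}\qquad\mathrm E\sqrt{M(y_B)}\le2^{n-1}.$$

**Proof.** First draw $x_1,\dots,x_s$ from the $y_i$ *with* replacement. Call this market $x$, and let $b$ be its best CRP. For a set $I\subseteq\{1,\dots,s\}$ of size $r\ge1$, Lemma 2 gives

$$\frac1r\sum_{i\in I}\frac{b\cdot x_i}{u_{I-i}\cdot x_i}\le1+\frac{n-1}r.$$

By (1) and the concavity of the logarithm,

$$\frac1r\sum_{i\in I}\log(b\cdot x_i)\le\log W(x_I)-\frac1r\sum_{i\in I}\log W(x_{I-i})+\log\Big(1+\frac{n-1}r\Big).$$

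Let $\omega(r)$ be the average of $\log W(x_I)$ over all $I$ of size $r$. Averaging the last inequality over $I$,

$$\frac1s\log M(x)\le\omega(r)-\omega(r-1)+\log\Big(1+\frac{n-1}r\Big).$$

Fix $0\le k<s$, and put $\lambda=(s-k)/s$ and $D_k=\prod_{r=k+1}^s(1+\frac{n-1}r)$. Sum over $r=k+1,\dots,s$, exponentiate, and apply the AM–GM inequality:

$$M(x)^\lambda\le D_k\,e^{\omega(s)-\omega(k)}\le D_k\binom sk^{-1}\sum_{|I|=k}\frac{W(x)}{W(x_I)}.$$

Given $x_I$, the other days are independent with mean at most $\mathbf 1$. So the conditional expectation of $W(x)$ is at most $W(x_I)$, and $\mathrm E\,M(x)^\lambda\le D_k$.

We pass to sampling without replacement by Hoeffding's comparison [14]. Let $m_i$ be the number of times index $i$ was drawn. Then $M(x)^\lambda$ is a convex function of $m$, since it is the supremum of $\exp(\lambda\sum_im_i\log(b'\cdot y_i))$ over $b'$ in the interior of $\Delta$. Form $B$ by padding the set of drawn indices with uniformly random new ones until it has size $s$. By symmetry $B$ is uniform, and $\mathrm E[m\mid B]$ is the indicator vector of $B$. Jensen's inequality now gives

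$$\mathrm E\,M(y_B)^\lambda\le D_k.$$

With $k=s-1$, we get $\mathrm E\log M(y_B)\le s\log(1+\frac{n-1}s)\le n-1$. With $k=\lfloor s/2\rfloor$, we have $\lambda\ge\frac12$, so

$$\mathrm E\sqrt{M(y_B)}\le D_k^{1/(2\lambda)}\le D_k\le\prod_{r=k+1}^s\Big(1+\frac1r\Big)^{n-1}=\Big(\frac{s+1}{k+1}\Big)^{n-1}\le2^{n-1}.\qquad\square$$

**Corollary 9** *Let the valuations of $R$ be normalized, and let $B\subseteq R$ be uniformly random of a given positive size. Then $\mathrm E\,f_B(\mathbf 1)\ge-(n-1)$.*

**Proof.** Let $y$ attain $f_R(\mathbf 1)$ with all $v_i(y_i)=1$. By Lemma 1, $f_B(\mathbf 1)\ge-\log M(y_B)$. Apply Lemma 8. □

**Proof (of Theorem 4).** The split does not depend on the reports, so Lemma 6 gives truthfulness and feasibility.

Multiplying $v_i$ by a constant multiplies agent $i$'s value (3) by that constant and leaves the other values unchanged. So we may assume that the valuations of $N$ are normalized, which makes $\mathrm{OPT}=1/T$.

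Let $g(s)$ be the average of $\log F(S)$ over all sets of size $s$. Apply Lemma 7 to a random set of size $a$ and its complement. By Corollary 9,

$$g(T)-g(a)\ge-(n-1)\qquad\text{for }0\le a<T.\tag{4}$$

By (3), a uniformly random group $S$ of size $s\ge1$ has

$$\begin{aligned}\mathrm E\sum_{i\in S}\log\big(Tv_i(z_i)\big)&=s\big(g(s)-g(s-1)\big)-s\log\Big(1+\frac{n-1}s\Big)\\&\ge s\big(g(s)-g(s-1)\big)-(n-1).\end{aligned}$$

Each of the two groups has a size uniform on $\{0,\dots,T\}$, and is uniform given its size. Summing by parts and using (4),

$$\begin{aligned}T\,\mathrm E\Big[\log\frac{\mathrm{NW}}{\mathrm{OPT}}\Big]&\ge\frac2{T+1}\sum_{s=1}^T\Big[s\big(g(s)-g(s-1)\big)-(n-1)\Big]\\&=\frac2{T+1}\sum_{a=0}^{T-1}\Big[g(T)-g(a)-(n-1)\Big]\\&\ge-4(n-1).\end{aligned}$$

The bound on $\mathrm E[\mathrm{NW}]$ follows from Jensen's inequality.

Finally, Lemma 7 with $B=\{i\}$ gives $F(S)/F(S-i)\ge v_i(\mathbf 1)$. So in a group of size $s$, agent $i$ gets at least $1-(n-1)/s$ times $v_i(\mathbf 1/T)$. Her group has size $s$ with probability $2s/(T(T+1))$, and therefore $\mathrm E[1/s]=2/(T+1)$. □

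One cannot promise *every* agent nearly her equilibrium value [3, Theorem 3.6]. However, the number of exceptions does not grow with $T$.

**Corollary 10** *Let the valuations be concave, let $(z_i^*)$ attain OPT, and let $0<\epsilon<1$. Under U-DIVIDE, the expected number of agents with $v_i(z_i)\le(1-\epsilon)v_i(z_i^*)$ is at most $8(n-1)/\epsilon^2$.*

**Proof.** Put $r_i=v_i(z_i)/v_i(z_i^*)$. By (2), $\sum_i(r_i-1)\le0$. So Theorem 4 gives $\mathrm E\sum_i(r_i-1-\log r_i)\le4(n-1)$. Every term is nonnegative, and a term with $r_i\le1-\epsilon$ is at least $\epsilon^2/2$. □

## 6. Using only convex programs

We do not know how to compute $F$ efficiently for general valuations. In this section the valuations are concave, and the mechanism solves only programs of the type in Theorem 5. UNIVERSAL now appears in the analysis alone, through Lemma 8.

For a given supply, let $H(K)$ be the optimum of that program for the agents $K$, and let $(z_k)$ be its solution. Define

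$$\delta_i=1+\sum_{k\in K-i}\log v_k(z_k)-H(K-i).\tag{5}$$

Partial Allocation gives agent $i$ the bundle $e^{\delta_i-1}z_i$. It is truthful and feasible, and $e^{\delta_i-1}\ge1/e$ [3].

We would like to give her $e^{\delta_i}z_i$ instead, which amounts to refunding a Groves payment (compare [11]). This can overdraw the supply. So we serve half of the agents at a time and charge the overdraft to those who remain. A *dummy* for good $j$ is an artificial agent with valuation $z\mapsto z^j$.

**HALVING**

1. Start with the agents $R=N$ and the supply $c=\mathbf 1$.
2. While $t=|R|>n$:
   - (a) Choose a uniformly random $A\subset R$ of size $a=\lfloor t/2\rfloor$.
   - (b) Let $K$ consist of $A$ and $20$ dummies for each good. For the supply $(a/t)c$, compute $(z_k)_{k\in K}$ and $(\delta_i)_{i\in A}$.
   - (c) Give each $i\in A$ the bundle $e^{\delta_i}z_i$. Subtract these bundles from $c$, and remove $A$ from $R$.
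3. Divide $c$ among $R$ by Partial Allocation.

**Theorem 11** *For concave valuations and $T\ge n$, HALVING is truthful and feasible, solves at most $2T$ convex programs, and satisfies*

$$\mathrm E\Big[\log\frac{\mathrm{NW}}{\mathrm{OPT}}\Big]\ge-\frac{137\,n}T\log_2\frac{2T}n.$$

We need two lemmas. The first says that the overdraft of a round amounts to only about $n$ bundles.

**Lemma 12** *In step 2, the numbers $\epsilon_i=e^{\delta_i}-1$ satisfy $0\le\epsilon_i\le\frac1{16}$ and $\sum_{i\in A}\epsilon_i\le1.1\,n$.*

**Proof.** Let $p$ be the prices from Theorem 5. Inequality (2) with $J=K-i$ shows that $\delta_i\ge0$.

If $k$ is a dummy for good $j$, Theorem 5 with $y=e_j$ gives $1\le p^jz_k^j$. Hence all prices are positive, and $p\cdot z_k=1$ forces $z_k=e_j/p^j$.

Fix $i\in A$. Let $d$ be the shortest real vector with $\sum_{k\in K-i}d_kz_k=z_i$, and put $q_i=\|d\|_2^2$. One solution of this system puts the weight $p^jz_i^j/20$ on each dummy for good $j$. Since $p\cdot z_i=1$, it shows that $q_i\le\frac1{20}$. In particular $|d_k|\le\frac12$ for all $k$. Taking the inner product of the system with $p$ gives $\sum_kd_k=1$.

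The bundles $(1+d_k)z_k$ are a feasible allocation for $K-i$. Since $\log(1+d_k)\ge d_k-d_k^2$,

$$\delta_i\le1-\sum_{k\in K-i}\log(1+d_k)\le q_i.$$

Let $G=\sum_{k\in K}z_kz_k^\top$. The matrix $G-z_iz_i^\top$ is positive definite because of the dummies, and $q_i=z_i^\top(G-z_iz_i^\top)^{-1}z_i$. By the Sherman–Morrison formula,

$$\sum_{i\in A}\frac{q_i}{1+q_i}=\sum_{i\in A}z_i^\top G^{-1}z_i\le\mathrm{tr}(G^{-1}G)=n.$$

Thus $\sum_i\delta_i\le1.05\,n$. The lemma follows because $e^\delta-1\le1.03\,\delta$ on $[0,\frac1{20}]$. □

The second lemma says that a shortage which is cheap for the whole population is also cheap for a random group, even if it is chosen after the group is known. The grid in its proof is in the spirit of the ratio covers of [4].

**Lemma 13** *Let the valuations of $R$ be concave and normalized, and put $L(h)=-f_R(\mathbf 1-h)$ for $h\in[0,1]^n$. Let $B\subseteq R$ be uniformly random of size $s\ge1$, and let $h\in[0,\frac12]^n$ be any function of $B$. Then*

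$$\mathrm E\,f_B(\mathbf 1-h/4)\ge-7n-3\,\mathrm E\,L(h).$$

**Proof.** Let $t=|R|$. The function $L$ is convex and nondecreasing, and $L(0)=0$.

We first round $h$ to a grid that does not depend on $B$. Add one dummy for each good to $R$, and divide the supply $t\mathbf 1$ optimally. Let $\hat y_i$ be the bundles and $p$ the prices, so that $p\cdot t\mathbf 1=t+n$. As in Lemma 12, dummy $j$ receives $1/p^j$ of good $j$. With $w^j=1/(tp^j)\in(0,1]$, we therefore have $\sum_{i\in R}\log v_i(\hat y_i)\le-L(w)$. Inequality (2) with $J=R$ then gives, for every $h'\in[0,\frac12]^n$,

$$-L(h')\le-L(w)+n-\sum_j (h')^j/w^j.$$

Taking $h'=0$ shows that $L(w)\le n$. Taking $h'=h$ shows that $\sum_jh^j/w^j\le n+L(h)$.

For a vector $k$ of positive integers, write $|k|=\sum_jk^j$, and define $h_k$ by $h_k^j=k^jw^j/2$. Let $\kappa$ be the random vector with $\kappa^j=\lfloor h^j/w^j\rfloor+1$. Then

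$$\frac h2\le h_\kappa\le\frac{h+w}2\le\frac34\mathbf 1,\qquad L(h_\kappa)\le\frac{L(h)+n}2,\qquad|\kappa|\le2n+L(h).\tag{6}$$

Next we study a fixed $k$ with $h_k\le\frac34\mathbf 1$. Let $y^*$ attain $f_R(\mathbf 1)$ with all values equal to $1$. Let $y'$ attain $f_R(\mathbf 1-h_k)$, and put $r_i=v_i(y_i')>0$. Then $\sum_i\log r_i=-L(h_k)$. Also $\sum_i(r_i-1)\le0$, by (2) applied at $y^*$.

The bundles $y_i=(y_i^*+y_i')/2$ sum to at most $t(\mathbf 1-h_k/2)$, and $v_i(y_i)\ge(1+r_i)/2$ by concavity. Let $\tilde y_i$ be $y_i$ measured in units that make the supply $\mathbf 1-h_k/2$ equal to $\mathbf 1$. Lemma 1 in these units gives

$$f_B(\mathbf 1-h_k/2)\ge-\log X_k-\log Y_k,\qquad X_k=\prod_{i\in B}\frac2{1+r_i},\quad Y_k=M(\tilde y_B).\tag{7}$$

By Lemma 8, $\mathrm E\sqrt{Y_k}\le2^{n-1}$. To bound $X_k$ we use

$$\frac2{1+r}\le1+\frac{r-1}2-\log r\qquad(r>0).$$

This holds because the right side minus the left vanishes at $r=1$ and has derivative $(r^3+r-2)/(2r(1+r)^2)$, which has the sign of $r-1$. By Maclaurin's inequality,

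$$\mathrm E\,X_k\le\Big(\frac1t\sum_{i\in R}\frac2{1+r_i}\Big)^s\le\Big(1+\frac{L(h_k)}t\Big)^s\le e^{L(h_k)}.$$

Finally we pay for the dependence of $\kappa$ on $B$. Suppose positive random variables $Z_k$ satisfy $\mathrm E\,Z_k\le1$. Then $\mathrm E[2^{-|\kappa|}Z_\kappa]\le\sum_k2^{-|k|}\le1$, so Jensen's inequality gives $\mathrm E\log Z_\kappa\le(\log2)\,\mathrm E|\kappa|$. Apply this to $X_ke^{-L(h_k)}$ and to $\sqrt{Y_k}/2^{n-1}$. With (6) and (7),

$$\begin{aligned}-\mathrm E\,f_B(\mathbf 1-h/4)&\le\mathrm E\log X_\kappa+\mathrm E\log Y_\kappa\\&\le\mathrm E\,L(h_\kappa)+2n\log2+3(\log2)\,\mathrm E|\kappa|\\&\le\big(\tfrac12+8\log2\big)n+\big(\tfrac12+3\log2\big)\mathrm E\,L(h).\end{aligned}$$

The two constants are less than $7$ and $3$. □

**Proof (of Theorem 11).** An agent's report affects neither the round in which she is served nor the supply in that round. By (5), her true value in step 2 is

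$$\exp\Big(1-H(K-i)+\log v_i(z_i)+\sum_{k\in K-i}\log v_k(z_k)\Big),$$

which a truthful report maximizes. Step 3 is truthful by [3]. By Lemma 12, a round uses at most $\frac{17}{32}$ of the remaining supply of each good, so the mechanism is feasible and $c$ stays positive. There are $\lceil\log_2(T/n)\rceil$ rounds. We solve one program per agent, one per round, and one more in step 3, which is at most $2T$ in all.

Let $\Phi$ be $f_R(c/|R|)$ plus the sum of the log values of the agents already served. Initially $\Phi=T\log\mathrm{OPT}$. We claim that, conditioned on the earlier rounds, each round lowers $\Phi$ by at most $136n$ in expectation.

Rescaling goods or valuations does not affect the change in $\Phi$. So assume that $c=t\mathbf 1$ and that the valuations of $R$ are normalized, making $f_R(\mathbf 1)=0$. Let $B=R\setminus A$ and $s=|B|\ge t/2$. Inequality (2) with $J=A$ gives

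$$\sum_{i\in A}\log v_i(z_i)\ge f_A(\mathbf 1)-20n.\tag{8}$$

Since $\delta_i\ge0$, Corollary 9 shows that the agents in $A$ contribute at least $-21n$ in expectation.

Let $o=\sum_{i\in A}\epsilon_iz_i$ be the overdraft, and put $h=4o/s$. The supply left per agent of $B$ is at least $\mathbf 1-h/4$, and $h\le\frac14\mathbf 1$ by Lemma 12.

To bound $L(h)$, give each $i\in A$ the bundle $(1-8\epsilon_i)z_i$, and divide $s\mathbf 1$ optimally among $B$. This uses at most $t\mathbf 1-8o\le t(\mathbf 1-h)$. Since $8\epsilon_i\le\frac12$, we have $\log(1-8\epsilon_i)\ge-12\epsilon_i$. By (8) and Lemma 12,

$$-L(h)\ge f_A(\mathbf 1)+f_B(\mathbf 1)-20n-14n.$$

Corollary 9 now gives $\mathrm E\,L(h)\le36n$. By Lemma 13, the agents in $B$ contribute at least $-115n$ in expectation. This proves the claim.

Step 3 serves at most $n$ agents and loses at most $1$ in log value for each. The total expected loss is at most $136n\lceil\log_2(T/n)\rceil+n\le137n\log_2(2T/n)$. □

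## 7. The rate is optimal

The optimum cannot be implemented truthfully even with two agents and two goods [3]. Taking many copies of the example from the introduction turns this into a matching bound. It holds even for mechanisms that are only truthful in expectation.

**Theorem 14** *Let $3\le n\le T$. Consider a feasible mechanism in which reporting the truth maximizes each agent's expected value. On some profile of concave valuations, it has*

$$\mathrm E[\mathrm{NW}]\le\Big(1-\frac n{200\,T}\Big)\mathrm{OPT}.$$

**Proof.** Say that an agent *needs* $d$ if $v(z)=\min_{j:d^j>0}z^j/d^j$. Form $m=\lfloor(n-1)/2\rfloor\ge n/4$ pairs of agents, and give each pair two goods of its own from among the first $n-1$. All other agents value only good $n$. In each pair the second agent needs $(\frac12,1)$. The first needs $(1,0)$ or $(1,\frac12)$, according to an independent fair coin. The largest product of the pair's values is $\frac12$ in the first case and $\frac49$ in the second.

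Fix one pair and the coins of all the others. Let $(r_1,r_2)$ and $(r_1',r_2')$ be the pair's expected values in the two cases. Feasibility gives $r_1+r_2/2\le1$ and $r_1'/2+r_2'\le1$. An agent who needs $(1,0)$ values every bundle at least as much as one who needs $(1,\frac12)$, so truthfulness gives $r_1\ge r_1'$.

If $r_1\ge\frac35$, then $r_1r_2\le2r_1(1-r_1)\le0.96\cdot\frac12$. Otherwise $r_1'<\frac35$, and $r_1'r_2'\le r_1'(1-r_1'/2)\le0.96\cdot\frac49$.

Let $\gamma_\ell\le1$ be the square root of the ratio of the realized product to the largest product in pair $\ell$. By the Cauchy–Schwarz inequality, $\mathrm E\,\gamma_\ell\le(1+\sqrt{0.96})/2\le0.99$. By the weighted AM–GM inequality,

$$\frac{\mathrm{NW}}{\mathrm{OPT}}\le\prod_{\ell=1}^m\gamma_\ell^{2/T}\le1-\frac2T\sum_{\ell=1}^m(1-\gamma_\ell).$$

The expectation of the right side is at most $1-m/(50T)\le 1-n/(200T)$. Some fixed profile does no better than this average. □

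## 8. Practical considerations

For two common kinds of valuations, the optimization in U-DIVIDE is easy. Suppose first that the valuations are linear. The objective of Definition 3 is then a ratio of linear functions of each $x_i$, so each $x_i$ can be taken to be a unit vector. If $k_j$ agents are assigned good $j$, then $W=(n-1)!\prod_jk_j!/(s+n-1)!$. Finding $F(S)$ is thus a maximum weight matching problem, in which giving agent $i$ the $r$th slot of good $j$ has weight $\log(v_i(e_j)/r)$.

Suppose next that each agent needs fixed proportions $d_i$. Since $W$ is nondecreasing in each $x_i$, the choice $x_i=d_i$ is optimal. It remains only to evaluate the portfolios $u_{S-i}$, which the random walk of Kalai and Vempala [15] approximates in polynomial time.

For other concave valuations, HALVING uses the same subroutine as Partial Allocation. We have assumed that this subroutine is exact, and have not analyzed numerical error. The constant in Theorem 11 is large, and we made no attempt to optimize it. The guarantee of U-DIVIDE, by contrast, exceeds $1/e$ as soon as $T>4(n-1)$.

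## 9. Conclusions

Replacing the wealth of the best CRP by that of UNIVERSAL turns the maximization of Nash welfare into a truthful mechanism for all homogeneous valuations. Together with the lower bound, this shows that the price of truthfulness is a $\Theta(n/T)$ fraction of the Nash welfare for $3\le n\le T$. Convex programs alone achieve this rate up to a factor $O(\log(2T/n))$.

We do not know whether that logarithm can be removed in polynomial time for all concave valuations, or whether a deterministic mechanism can match Theorem 4.
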